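\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\BF}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\title{Order-optimal inner tolerances for approximating\\ the leading singular triplets of a matrix function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f(A)$ be a large matrix function that can be applied to vectors only approximately. We ask how much error the inexact Golub--Kahan--Lanczos bidiagonalization can accept in each product if the gap between the true and the computed residual is to stay below $\eps$. The rule of Gaaf and Simoncini allows errors of order $\delta\eps/(mr_j)$, where $\delta$ is a spectral separation, $r_j$ is the latest computed residual norm, and $m$ is the number of iterations. Suppose that the wanted Ritz value is within $\delta/32$ of its limit and isolated at distance $\delta$, and that the vector of tolerances has norm at most $\delta/32$. We prove that each further product then enters the gap with weight $\rho_j^2/(\delta r_j)$, where $\rho_j^{-2}=\sum_{i\le j}r_i^{-2}$. For the leading triplet the resulting bound is attained up to an absolute constant, for all positive tolerances and, to any precision, for every residual history that starts below $\delta/2$. Under these assumptions the factor $m$ can be replaced by the logarithm of the residual reduction, and this logarithm cannot be removed. Given an upper bound for the second singular value, we obtain a computable rule for $\|f(A)\|$ in which $m$ does not occur.
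\end{abstract}

\section{Introduction}
Let $A\in\C^{n\times n}$ be large, and let $f$ be a function for which $F=f(A)$ is defined. We consider the computation of one of the leading singular triplets of $F$, with the norm $\|f(A)\|$ as the main example. The Lanczos bidiagonalization only needs the products $Fv$ and $F^*u$. Each of them, however, is the outcome of an inner iteration, and its cost grows with the requested accuracy. One would therefore like to know the loosest inner tolerances that still give a reliable result.

When the products are inexact, the residual monitored by the algorithm differs from the true one. The norm of the difference is called the \emph{residual gap}. The main theorem of Gaaf and Simoncini \cite[Theorem 6.2]{GS} keeps this gap below $\eps$ over $m$ iterations. It allows errors of size $\eps/m$ at first, and errors of size
\begin{equation}\label{eq:old}
\frac{\delta\,\eps}{2m\,r}
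\end{equation}
once the Ritz pair has begun to converge. Here $r$ is the latest computed residual norm, and $\delta$ measures the separation of the wanted eigenvalue in the final projected matrix. The factor $m$ appears because each iteration receives an equal share of $\eps$. It is most restrictive for poorly separated singular values, which require many iterations.

We determine the worst-case gap for the leading triplet up to an absolute constant. Number the products consecutively. Let $\eta_j$ be the tolerance for the $j$th product, let $r_j$ be the computed residual norm after it, and let relaxation begin after product $j_0$. Set
\begin{equation}\label{eq:weights}
\rho_j=\Big(\sum_{i=j_0}^{j}r_i^{-2}\Big)^{-1/2},\qquad
\omega_j=\frac{\rho_j^2}{\delta\,r_j},
\end{equation}
and, for a run of $N$ products,
\begin{equation}\label{eq:Phi}
\Phi_0=\Big(\sum_{j=1}^{j_0}\eta_j^2\Big)^{1/2},\qquad
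\Phi_1=\sum_{j=j_0}^{N-1}\omega_j\,\eta_{j+1}.
\end{equation}
For a given $\delta$, the weight $\omega_j$ is known before product $j+1$ is started. Assume that the wanted Ritz value, which need not be the largest, is separated from step $j_0$ on in the sense of Definition~\ref{def:sep}. Assume also that $\sum_j\eta_j^2\le(\delta/32)^2$. Theorem~\ref{thm:main} then states that
\[
\text{residual gap}\ \le\ 2\Phi_0+16\,\Phi_1 .
\]
Conversely, prescribe any positive tolerances and any sequence of residual norms, one per iteration, starting below $\delta/2$. Theorem~\ref{thm:lower} gives a problem that reproduces these norms to any desired precision and for which the leading triplet has
\[
\text{residual gap}\ \ge\ \tfrac13\Phi_0+\tfrac1{16}\Phi_1 .
\]
The sum of the ratios $\rho_j^2/r_j^2$ grows only like the logarithm of the residual reduction. Under the same assumptions, the factor $m$ in (\ref{eq:old}) can therefore be replaced by a multiple of $1+2\ln(r_{j_0}/\eps)$. The lower bound shows that a factor of this order is needed. The condition on $\sum_j\eta_j^2$ also has the right order.

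Section~\ref{sec:known} reviews earlier relaxation strategies, and section~\ref{sec:process} describes the inexact process. The upper bound is proved in section~\ref{sec:relax} and its sharpness in section~\ref{sec:sharp}. Section~\ref{sec:practical} turns the bound into an algorithm, and section~\ref{sec:final} collects some final remarks.

We work in exact arithmetic, so that the products are the only source of error. Norms are Euclidean or spectral, $e_i$ is the $i$th coordinate vector, and $x(i)$ is the $i$th entry of $x$. Vectors are padded with zeros when dimensions require it. The singular values of $F$ are $\sigma_1\ge\dots\ge\sigma_n$. The eigenvalues of a Hermitian matrix $X$ are $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$, with $\lambda_0(X)=+\infty$. The acute angle between the lines spanned by $x$ and $y$ is $\angle(x,y)$. Both this angle and its sine satisfy the triangle inequality.

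\section{Available relaxation strategies}\label{sec:known}
The earlier work closest to ours falls into four groups.

\begin{enumerate}
\item For linear systems, Bouras and Frayss\'e \cite{BF} proposed tolerances inversely proportional to the residual norm. The proposal was analyzed by Simoncini and Szyld \cite{SS} and by van den Eshof and Sleijpen \cite{ES}. The gap is bounded by a sum with one term per product. A guarantee is usually obtained by dividing the target accuracy by the number of steps, as is also done for matrix equations \cite{KF}, or by distributing it with summable weights \cite{GST}.

\item For eigenvalue problems, Simoncini \cite{Sim} showed that the late entries of an eigenvector of the projected matrix are at most $2r/\delta$, where $r$ is an earlier and sufficiently small residual norm. This leads to (\ref{eq:old}). The approach was extended to shift-and-invert and restarted Arnoldi methods \cite{FS,XE}, and to the bidiagonalization in \cite{GS}. There, (\ref{eq:old}) is allowed at the iterations that satisfy two conditions, \cite[(6.3), (6.4)]{GS}, both involving the final projected matrix. If that matrix is Hermitian, the first condition reads $r<\delta/2$. We are not aware of a result for eigenvalue problems that removes the factor $m$, or of a matching lower bound.

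\item The quantity $\rho_j$ is familiar from linear systems, where it is the norm of the smoothed, or minimal, residual. Its use for relaxation goes back to \cite{ES}. For the exact conjugate gradient method applied to $Kx=b$ with zero initial guess, the coordinate of $x$ along the $j$th normalized residual is $\|x-x_j\|_K^2/r_j$. Moreover, $\|x-x_j\|_K^2\le\rho_j^2/\lambda_{\min}(K)$; see Meurant and Tich\'y \cite[Theorem 1]{MT}, and also the treatment of positive definite Lanczos matrices in \cite{ES}. The weight $\omega_j$ is the eigenvalue counterpart of this bound, and we claim no novelty for it in the linear setting.

\item Noisy power methods \cite{HP} and their accelerated versions \cite{AEM} converge when the errors are of the order of the spectral gap times the target angle, under a further condition on the error component in the wanted eigenspace. These results concern other algorithms, and they do not let the tolerance grow as the residual decreases.
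\end{enumerate}

The argument in the third group relies on a symmetric tridiagonal matrix, a fixed shift and a minimization property. In our setting the shift is a Ritz value that moves at every step. The projected matrix is not Hermitian, the wanted eigenvalue need not be extreme, and the errors may be of order $\delta$, far above $\eps$.

\section{The inexact bidiagonalization}\label{sec:process}
The process is that of \cite{GS}. Starting from a unit vector $v_1$, iteration $i$ computes $Fv_i+g_i^{(1)}$ and orthonormalizes it against $u_1,\dots,u_{i-1}$ to obtain $u_i$. It then computes $F^*u_i+g_i^{(2)}$ and orthonormalizes it against $v_1,\dots,v_i$ to obtain $v_{i+1}$. The vectors $g_i^{(1)},g_i^{(2)}$ are the errors of the inner iterations.

It is convenient to count products instead of iterations. Let
\[
\BF=\begin{bmatrix}0&F\\F^*&0\end{bmatrix},\quad
w_{2i-1}=\begin{bmatrix}0\\v_i\end{bmatrix},\quad
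w_{2i}=\begin{bmatrix}u_i\\0\end{bmatrix},\quad
g_{2i-1}=\begin{bmatrix}g_i^{(1)}\\0\end{bmatrix},\quad
g_{2i}=\begin{bmatrix}0\\g_i^{(2)}\end{bmatrix}.
\]
With $W_j=[w_1,\dots,w_j]$ and $G_j=[g_1,\dots,g_j]$, the first $j$ products give
\begin{equation}\label{eq:arnoldi}
\BF W_j+G_j=W_jH_j+h_{j+1,j}\,w_{j+1}e_j^*,
\end{equation}
where $H_j$ is upper Hessenberg. Up to a symmetric permutation, $H_{2i}$ is the matrix $\widetilde{\mathcal B}_{2i}$ of \cite{GS}. We consider a run of $N$ products, so that $N=2m$ corresponds to $m$ iterations. We assume that $h_{j+1,j}\ne0$ for $j<N$. If $h_{N+1,N}=0$, the last term of (\ref{eq:arnoldi}) is absent for $j=N$. The errors are arbitrary apart from the bounds
\[
\|g_j\|\le\eta_j,\qquad j=1,\dots,N,
\]
and $\eta$ denotes the vector of the $\eta_j$. Each tolerance may depend on the preceding steps.

For the analysis we complete the computed vectors to an orthonormal basis $w_1,\dots,w_{2n}$, and we set $J_k=W_k^*\BF W_k$ for $k\le 2n$. These matrices are Hermitian, $J_{2n}$ is unitarily similar to $\BF$, and
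\begin{equation}\label{eq:HJ}
H_j=J_j+W_j^*G_j,\qquad \|G_j\|\le\|\eta\|\qquad(j\le N).
\end{equation}

\subsection{The residual gap}
Fix the index $\ell<n$ of the wanted triplet. Let $\theta_j$ be the eigenvalue of $H_j$ with the $\ell$th largest real part, and let $s_j$ be a unit eigenvector. With $\beta_j=h_{j+1,j}s_j(j)$, relation (\ref{eq:arnoldi}) gives
\begin{equation}\label{eq:true}
\BF W_js_j-\theta_jW_js_j=\beta_jw_{j+1}-G_js_j .
\end{equation}
The left-hand side is the true residual, and $r_j=|\beta_j|$ is the computed residual norm. Thus $r_{2i}$ is the quantity $\|\mathbf r_{2i}\|$ of \cite{GS}. An eigenvector of an unreduced Hessenberg matrix has a nonzero last entry, so $r_j>0$ for $j<N$. If $r_N=0$ we put $\rho_N=0$. The residual gap is $\|G_js_j\|$, and
\[
\|G_js_j\|\le\Gamma_j:=\sum_{i=1}^j\eta_i\,|s_j(i)| .
\]
Multiplying (\ref{eq:true}) by $W_k^*$ gives the two relations on which the analysis rests:
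\begin{align}
\|(J_j-\theta_jI)s_j\|&\le\Gamma_j\le\|\eta\|,\label{eq:same}\\
(J_k-\theta_jI)s_j&=\beta_je_{j+1}-d_j,\qquad\|d_j\|\le\Gamma_j\qquad(k>j),\label{eq:later}
\end{align}
where $d_j=W_k^*G_js_j$.

\section{Relaxing the inner tolerances}\label{sec:relax}
Relaxation can begin once the process has located the wanted singular value. We express this as follows.

\begin{definition}\label{def:sep}
Let $\delta>0$, $\ell<j_0\le N$ and $j_0\le k\le2n$. The $\ell$th Ritz value is \emph{separated on} $[j_0,k]$ if, for some real $\tau$,
\[
\lambda_{\ell-1}(J_{j_0})\ge\tau+\delta,\quad
\lambda_{\ell}(J_{j_0})\ge\tau-\frac{\delta}{32},\quad
\lambda_\ell(J_k)\le\tau,\quad
\lambda_{\ell+1}(J_k)\le\tau-\delta .
\]
\end{definition}

If $\tau=\sigma_\ell$ and $\delta\le\sigma_\ell-\sigma_{\ell+1}$, then by Cauchy interlacing the last two conditions hold for all $k\le 2n$, whatever the later steps are. For the leading triplet it is therefore enough that
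\begin{equation}\label{eq:sep1}
\sigma_1-\sigma_2\ge\delta,\qquad \lambda_1(J_{j_0})\ge\sigma_1-\delta/32 .
\end{equation}
Section~\ref{sec:practical} gives a test for (\ref{eq:sep1}). Taking $k=N$ instead allows $\delta$ to be a separation in the final projected matrix, as in \cite{GS}. Our second assumption is
\begin{equation}\label{eq:cap}
\|\eta\|\le\delta/32 .
\end{equation}

\subsection{Entries of the approximate singular vectors}
Throughout this subsection we assume separation on $[j_0,k]$ and (\ref{eq:cap}). For $j_0\le j\le k$ let $\mu_j=\lambda_\ell(J_j)$, and let $p_j$ be a corresponding unit eigenvector. By interlacing, $\mu_j\in[\tau-\delta/32,\tau]$, and every other eigenvalue of $J_j$ is at distance at least $\delta$ from $\tau$. If also $j\le N$, then (\ref{eq:HJ}), the Bauer--Fike theorem \cite{StS} and the continuity of eigenvalues show that $\theta_j$ is simple and that $|\theta_j-\mu_j|\le\delta/32$. Hence
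\begin{equation}\label{eq:loc}
|\theta_j-\tau|\le\delta/16,\qquad|\theta_j-\mu_k|\le\delta/16 .
\end{equation}

The first lemma is a form of the classical Davis--Kahan and Kato--Temple bounds \cite{Par}.

\begin{lemma}\label{lem:res}
Let $j_0\le j\le k$, let $x\in\C^j$ be a unit vector, and let $\nu\in\C$ satisfy $|\nu-\tau|\le\delta/16$. If $\|(J_j-\nu I)x\|\le\xi$, then
\[
\sin\angle(x,p_j)\le1.1\,\xi/\delta,\qquad|x^*J_jx-\mu_j|\le1.2\,\xi^2/\delta .
\]
\end{lemma}

\begin{proof}
Let $\lambda\neq\mu_j$ be an eigenvalue of $J_j$, and put $d=|\lambda-\tau|\ge\delta$. Then $|\lambda-\nu|\ge15d/16$ and $|\lambda-\mu_j|\le33d/32$. Therefore $1/|\lambda-\nu|\le1.1/\delta$ and $|\lambda-\mu_j|/|\lambda-\nu|^2\le1.2/\delta$. Both claims follow by expanding $x$ in eigenvectors of $J_j$.
\end{proof}

\begin{lemma}\label{lem:overlap}
If $j_0\le i\le\min\{k,N\}$, then $|p_k^*s_i|\ge0.92$.
\end{lemma}

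\begin{proof}
The span of the first $\ell$ eigenvectors of $J_i$ contains a unit vector $u$ orthogonal to the first $\ell-1$ eigenvectors of $J_k$. The number $\kappa=u^*J_iu=u^*J_ku$ lies in $[\mu_i,\mu_k]\subseteq[\tau-\delta/32,\tau]$. Expanding $u$ in the two eigenbases gives
\begin{align*}
\tau&\ge\kappa\ge(\tau-\delta/32)\cos^2\angle(u,p_i)+(\tau+\delta)\sin^2\angle(u,p_i),\\
\tau-\delta/32&\le\kappa\le\tau\cos^2\angle(u,p_k)+(\tau-\delta)\sin^2\angle(u,p_k).
\end{align*}
Both squared sines are thus at most $1/32$. By (\ref{eq:same}) and Lemma~\ref{lem:res}, $\sin\angle(s_i,p_i)\le1.1/32$. Hence
\[
\angle(s_i,p_k)\le2\arcsin(32^{-1/2})+\arcsin(1.1/32)<0.39,
\]
and $\cos0.39>0.92$.
\end{proof}

The computed residuals of different steps are mutually orthogonal, which suggests averaging the Ritz vectors as in residual smoothing. The residuals belong to different shifts $\theta_i$, however. The next lemma handles this with a Neumann series in which every term retains the orthogonality.

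\begin{lemma}\label{lem:smooth}
Let $j_0\le j<k$, $j\le N$ and $r_j>0$. Suppose that $\Gamma_i\le\eps$ for $j_0\le i\le j$. Then there is a unit vector $x\in\C^j$ such that
\[
\|(J_k-\mu_kI)x\|\le1.2\,(\rho_j+\eps).
\]
\end{lemma}

\begin{proof}
Let $P=I-p_kp_k^*$, and let $K$ be the restriction of $J_k-\mu_kI$ to the range of $P$. Then $\|K^{-1}\|\le32/(31\delta)$. For $j_0\le i\le j$ put $\alpha_i=\theta_i-\mu_k$, so that $|\alpha_i|\le\delta/16$ by (\ref{eq:loc}). Scale $s_i$ by a unimodular factor so that $p_k^*s_i\ge0.92$. Applying $P$ to (\ref{eq:later}) gives $(K-\alpha_iI)Ps_i=P(\beta_ie_{i+1}-d_i)$, and so
\[
KPs_i=\sum_{q\ge0}\alpha_i^q\,K^{-q}P(\beta_ie_{i+1}-d_i).
\]
Let $c_i=\rho_j^2/r_i^2$. Then $\sum_ic_i=1$ and $\sum_ic_i^2r_i^2=\rho_j^2$. The vector $\tilde x=\sum_{i=j_0}^jc_is_i\in\C^j$ satisfies $\|\tilde x\|\ge p_k^*\tilde x\ge0.92$ and
\[
(J_k-\mu_kI)\tilde x=KP\tilde x=\sum_{q\ge0}K^{-q}P\sum_{i=j_0}^jc_i\alpha_i^q(\beta_ie_{i+1}-d_i).
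\]
Since the $e_{i+1}$ are orthonormal, the inner sum has norm at most $(\delta/16)^q(\rho_j+\eps)$. The whole expression is therefore bounded by $(\rho_j+\eps)\sum_q(2/31)^q=\frac{31}{29}(\rho_j+\eps)$. As $31/(29\cdot0.92)<1.2$, we may take $x=\tilde x/\|\tilde x\|$.
\end{proof}

The following proposition takes the place of the bound $2r/\delta$ in \cite[Proposition 6.1]{GS}.

\begin{proposition}\label{prop:entry}
Under the hypotheses of Lemma~\ref{lem:smooth}, let $\zeta_j=2\rho_j+3\eps$. Then
\[
|p_k(j+1)|\le\frac{\zeta_j^2}{\delta\,r_j},\qquad
\sin\angle(s_j,p_k)\le\frac{4\zeta_j}{3\delta},\qquad
|\theta_j-\mu_k|\le\eps+\frac{\zeta_j^2}{\delta}.
\]
\end{proposition}

\begin{proof}
Let $x$ be the vector of Lemma~\ref{lem:smooth}, and let $\xi=1.2(\rho_j+\eps)$. The vector $(J_j-\mu_kI)x$ consists of the first $j$ entries of $(J_k-\mu_kI)x$. Lemma~\ref{lem:res} thus applies to $x$ with $\nu=\mu_k$, both for $J_j$ and for $J_k$, and $x^*J_jx=x^*J_kx$. By (\ref{eq:same}) it also applies to $s_j$ and $J_j$, with $\nu=\theta_j$ and $\eps$ in place of $\xi$. With $\kappa=s_j^*J_js_j$, the triangle inequality gives
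\begin{align}
\delta\,|\mu_k-\kappa|&\le2.4\,\xi^2+1.2\,\eps^2=3.456(\rho_j+\eps)^2+1.2\,\eps^2,\label{eq:rq}\\
\delta\sin\angle(s_j,p_k)&\le2.2\,\xi+1.1\,\eps=2.64\,\rho_j+3.74\,\eps .\label{eq:sin}
\end{align}
The second claim follows from (\ref{eq:sin}). Multiplying (\ref{eq:later}) by $s_j^*$ yields $\theta_j=\kappa+s_j^*d_j$, which together with (\ref{eq:rq}) proves the third claim.

Now multiply (\ref{eq:later}) by $p_k^*$ and insert this expression for $\theta_j$. The result is
\[
\beta_j\,\overline{p_k(j+1)}=(\mu_k-\kappa)\,p_k^*s_j+p_k^*(I-s_js_j^*)\,d_j .
\]
The error $d_j$ appears only through its component orthogonal to $s_j$, so the last term is at most $\eps\sin\angle(s_j,p_k)$ in modulus. By (\ref{eq:rq}) and (\ref{eq:sin}),
\[
\delta\,r_j\,|p_k(j+1)|\le3.456\,\rho_j^2+9.552\,\rho_j\eps+8.396\,\eps^2\le\zeta_j^2 .\qedhere
\]
\end{proof}

\subsection{Variable accuracy of the products}
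We can now prove the main result. Recall the definitions (\ref{eq:weights}) and (\ref{eq:Phi}).

\begin{theorem}\label{thm:main}
Assume that $N$ products of the inexact bidiagonalization have been carried out, that the $\ell$th Ritz value is separated on $[j_0,N]$, and that $\|\eta\|\le\delta/32$. Let $\eps\ge0$ satisfy
\begin{equation}\label{eq:budget}
2\Phi_0+16\sum_{\substack{j_0\le j<N\\ \rho_j\ge3\eps}}\omega_j\,\eta_{j+1}\le\eps .
\end{equation}
Then $\|G_ks_k\|\le\Gamma_k\le\eps$ for all $j_0\le k\le N$. In particular,
\[
\|G_Ns_N\|\le2\Phi_0+16\,\Phi_1 .
\]
\end{theorem}

\begin{proof}
We use induction on $k$. The Cauchy--Schwarz inequality gives $\Gamma_{j_0}\le\Phi_0\le\eps$. Let $k>j_0$, and suppose that $\Gamma_j\le\eps$ for $j_0\le j<k$. By interlacing, separation holds on $[j_0,k]$. Proposition~\ref{prop:entry} is therefore available for each of these $j$.

Let $j_1$ be the first index in $[j_0,k)$ with $\rho_{j_1}<3\eps$, and let $j_1=k$ if there is none. We divide the entries of $p_k$ into three groups. The first $j_0$ entries have norm at most one. For $j_0\le j<j_1$ we have $\zeta_j\le3\rho_j$, and so $|p_k(j+1)|\le9\omega_j$. If $j_1<k$, then $s_{j_1}$ vanishes in the positions $j_1+1,\dots,k$. The entries of $p_k$ in these positions thus have norm at most $\sin\angle(s_{j_1},p_k)\le12\eps/\delta$. Using (\ref{eq:budget}) and (\ref{eq:cap}), we obtain
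\[
\sum_{i=1}^k\eta_i|p_k(i)|\le\Phi_0+9\sum_{j=j_0}^{j_1-1}\omega_j\eta_{j+1}+\|\eta\|\,\frac{12\eps}{\delta}
\le\frac9{16}\,\eps+\frac{12}{32}\,\eps=\frac{30}{32}\,\eps .
\]
It remains to pass from $p_k$ to $s_k$. By (\ref{eq:same}) and Lemma~\ref{lem:res}, $s_k=cp_k+h$ with $|c|\le1$ and $\|h\|\le1.1\,\Gamma_k/\delta$. Hence
\[
\Gamma_k\le\frac{30}{32}\,\eps+\|\eta\|\,\|h\|\le\frac{30}{32}\,\eps+\frac{1.1}{32}\,\Gamma_k,
\]
which gives $\Gamma_k\le\eps$. The last assertion is the case $\eps=2\Phi_0+16\Phi_1$.
\end{proof}

The weight $\omega_j$ is $r_j/\delta$ multiplied by $\rho_j^2/r_j^2$. These factors have a small sum, however slowly the process converges. The first of them equals one, and for $j>j_0$
\[
\frac{\rho_j^2}{r_j^2}=1-\frac{\rho_j^2}{\rho_{j-1}^2}\le\ln\frac{\rho_{j-1}^2}{\rho_j^2}.
\]
Since $\rho_j$ is decreasing, the logarithms telescope. For $\eps>0$ we get
\begin{equation}\label{eq:L}
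\sum_{j:\ \rho_j\ge\eps}\frac{\rho_j^2}{r_j^2}\le L,\qquad L:=1+2\ln\max\Big\{1,\frac{r_{j_0}}{\eps}\Big\}.
\end{equation}
This yields a rule in the format of \cite[Theorem 6.2]{GS}, with one tolerance for both products of an iteration and the same residual norms as there.

\begin{corollary}\label{cor:rule}
Let $N=2m$, $j_0=2k_0$ and $0<\eps\le\delta/12$, and assume that the $\ell$th Ritz value is separated on $[j_0,N]$. If
\[
\|g_i^{(1)}\|,\ \|g_i^{(2)}\|\le
\begin{cases}
\dfrac{\eps}{6\sqrt m}, & 1\le i\le k_0,\\[3mm]
\min\Big\{\dfrac{\delta\,\eps}{48\,L\,r_{2(i-1)}},\ \dfrac{\delta}{64\sqrt m}\Big\}, & k_0<i\le m,
\end{cases}
\]
then the residual gap after $m$ iterations is at most $\eps$.
\end{corollary}

\begin{proof}
Take the stated bounds as $\eta_{2i-1}=\eta_{2i}$. Then $\Phi_0^2\le\eps^2/18$, so $2\Phi_0\le\eps/2$. Also $\|\eta\|^2\le\eps^2/18+\delta^2/2048\le\delta^2/1024$. For $i\ge k_0$ we have
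\[
\omega_{2i}\eta_{2i+1}\le\frac{\eps}{48L}\,\frac{\rho_{2i}^2}{r_{2i}^2},\qquad
\omega_{2i+1}\eta_{2i+2}\le\frac{\eps}{48L}\,\frac{\rho_{2i+1}^2}{r_{2i}r_{2i+1}}
\le\frac{\eps}{96L}\Big(\frac{\rho_{2i}^2}{r_{2i}^2}+\frac{\rho_{2i+1}^2}{r_{2i+1}^2}\Big).
\]
By (\ref{eq:L}), the sum in (\ref{eq:budget}) is at most $\frac{\eps}{48L}\cdot\frac32L=\eps/32$. Theorem~\ref{thm:main} applies.
\end{proof}

For equal values of $\delta$, the relaxed tolerance is that of (\ref{eq:old}) multiplied by
\[
\min\Big\{\frac{m}{24L},\ \frac{\sqrt m\,r}{32\,\eps}\Big\}.
\]
As long as $r\ge\eps$, this factor tends to infinity with $m$ for fixed $L$. The initial tolerance gains a factor $\sqrt m/6$, for which the Cauchy--Schwarz inequality alone is responsible. We have not optimized the constants, and for small $m$ those of \cite{GS} are better.

The two sets of hypotheses are not identical. The theorem in \cite{GS} covers any simple eigenvalue of the final projected matrix that satisfies its conditions, and it does not assume (\ref{eq:cap}). On the other hand, its relaxed tolerances are at most $\delta/(2m)$ while $r\ge\eps$, so together they have norm $O(\delta/\sqrt m)$, which is below the order permitted by (\ref{eq:cap}).

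The same analysis bounds the error of the triplet itself, in terms of $\rho_N\le\min_{j_0\le j\le N}r_j$.

\begin{corollary}\label{cor:forward}
In addition to the hypotheses of Theorem~\ref{thm:main}, assume separation on $[j_0,2n]$. Let $z$ be an eigenvector of $\BF$ for $\sigma_\ell$. Then
\[
\sin\angle(W_Ns_N,z)\le\frac{4(2\rho_N+3\eps)}{3\delta},\qquad
|\theta_N-\sigma_\ell|\le\eps+\frac{(2\rho_N+3\eps)^2}{\delta}.
\]
\end{corollary}

\begin{proof}
If $r_N>0$, apply Proposition~\ref{prop:entry} with $j=N$ and $k=2n$. If $r_N=0$, the true residual has norm at most $\eps$ by (\ref{eq:true}). Then $|\theta_N-s_N^*J_Ns_N|\le\eps$, and Lemma~\ref{lem:res} for $J_{2n}$ gives both bounds.
\end{proof}

\section{Sharpness of the bound}\label{sec:sharp}
In this section $\ell=1$. We show that the weights $\omega_j$ can be attained at all steps simultaneously, up to a constant, whatever the convergence history. Let $1\le k_0<m$, and prescribe positive numbers $\hat r_{k_0},\dots,\hat r_{m-1}$ with $\hat r_{k_0}\le\delta/2$. No monotonicity is required. Put
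\[
\hat\rho_i=\Big(\sum_{l=k_0}^i\hat r_l^{-2}\Big)^{-1/2},\qquad\hat\omega_i=\frac{\hat\rho_i^2}{\delta\,\hat r_i}.
\]
The construction starts from a tridiagonal matrix. The proof of the following lemma is given in the appendix.

\begin{lemma}\label{lem:D}
Let $a\in\R^{k_0}$ be a unit vector with positive entries. There is a positive semidefinite tridiagonal matrix $D\in\R^{m\times m}$, with negative entries next to the diagonal and a positive unit null vector $y$, that has the following properties. Here $\vartheta_i$ is the smallest eigenvalue of the leading $i\times i$ block $D_i$, and $\phi_i$ is its positive unit eigenvector.
\begin{enumerate}
\item[(a)] $\sqrt2\,|D_{i,i+1}|\,\phi_i(i)=\hat r_i$ for $k_0\le i<m$.
\item[(b)] $\vartheta_{k_0}\le\delta/40$, and the second smallest eigenvalue of $D$ exceeds $\delta$.
\item[(c)] $y(i)\ge0.99\,a(i)$ for $i\le k_0$, and $y(i+1)\ge0.138\,\hat\omega_i$ for $k_0\le i<m$.
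\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $j_0=2k_0$, $N=2m$ and $\nu>0$, and let $\eta_1,\dots,\eta_N$ be positive. There are a nonsingular $F\in\R^{(m+1)\times(m+1)}$, a starting vector, and errors with $\|g_j\|=\eta_j$, such that (\ref{eq:sep1}) holds,
\[
|r_{2i}/\hat r_i-1|\le\nu,\qquad|r_{2i+1}/\hat r_i-1|\le\nu\qquad(k_0\le i<m),
\]
the final computed residual is zero, and
\[
\|G_Ns_N\|\ge\tfrac13\Phi_0+\tfrac1{16}\Phi_1 .
\]
\end{theorem}

\begin{proof}
Let $\eta^{(1)}=(\eta_1,\eta_3,\dots,\eta_{N-1})^T$ and $\eta^{(2)}=(\eta_2,\eta_4,\dots,\eta_N)^T$. The first $k_0$ entries of $\eta^{(1)}+\eta^{(2)}$ form a vector of norm at least $\Phi_0$. Normalize it to obtain $a$, and take $D$ from Lemma~\ref{lem:D}. For large $\sigma$ let $B$ be the upper bidiagonal Cholesky factor in
\[
B^TB=\sigma^2I-2\sigma D .
\]
All limits below are taken as $\sigma\to\infty$. Comparing entries gives $B_{ii}-\sigma\to-D_{ii}$ and $B_{i,i+1}\to2|D_{i,i+1}|$. Define
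\[
F=\begin{bmatrix}B&-\eta^{(2)}\\-(\eta^{(1)})^T&0\end{bmatrix},\qquad
v_1=e_1,\qquad g_i^{(1)}=\eta_{2i-1}e_{m+1},\qquad g_i^{(2)}=\eta_{2i}e_{m+1}.
\]
The errors cancel the last entry of every product. The process therefore generates $u_i=v_i=e_i$ and the coefficients in $B$, with $H_j=J_j$ and $r_N=0$. For large $\sigma$, $\det F=-\det B\cdot(\eta^{(1)})^TB^{-1}\eta^{(2)}$ is nonzero.

We first check (\ref{eq:sep1}). Appending a column and then a row to $B$ shows that
\[
\sigma_i(B)^2\le\sigma_i(F)^2\le\sigma_i(B)^2+\|\eta\|^2\qquad(i\le m).
\]
Hence $\sigma-\sigma_1(F)\to0$, and $\sigma-\sigma_2(F)$ tends to the second smallest eigenvalue of $D$. The leading block $B_i$ of $B$ satisfies $B_i^TB_i=\sigma^2I-2\sigma D_i$, so $\sigma-\lambda_1(J_{j_0})\to\vartheta_{k_0}$. By (b), (\ref{eq:sep1}) holds for large $\sigma$.

We next compute the residuals. The vector $s_{2i}$ interleaves the leading right and left singular vectors of $B_i$, each scaled by $1/\sqrt2$. The right one is $\phi_i$, and the left one tends to $\phi_i$. Since $h_{2i+1,2i}=B_{i,i+1}$, property (a) gives $r_{2i}\to\hat r_i$. In the same way $s_{2i+1}$ is formed from the leading singular vectors of $C=[B_i,\ B_{i,i+1}e_i]$. Since $(\sigma^2I-CC^T)/(2\sigma)\to D_i$, the left singular vector $x$ tends to $\phi_i$. The last entry of the right one is $B_{i,i+1}x(i)/\theta_{2i+1}$, and therefore
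\[
r_{2i+1}=\frac{B_{i+1,i+1}\,B_{i,i+1}\,x(i)}{\sqrt2\,\theta_{2i+1}}\to\hat r_i .
\]
It follows that the limits of $\omega_{2i}$ and $\omega_{2i+1}$ are at most $\hat\omega_i$.

Finally, both leading singular vectors of $B$ tend to $y$. By (c),
\begin{align*}
\lim\|G_Ns_N\|&=\frac1{\sqrt2}\Big((y^T\eta^{(1)})^2+(y^T\eta^{(2)})^2\Big)^{1/2}\ge\frac12\,y^T(\eta^{(1)}+\eta^{(2)})\\
&\ge0.49\,\Phi_0+0.069\sum_{i=k_0}^{m-1}\hat\omega_i(\eta_{2i+1}+\eta_{2i+2})\ \ge\ 0.49\,\Phi_0+0.069\lim\Phi_1 .
\end{align*}
As $0.49>1/3$ and $0.069>1/16$, every sufficiently large $\sigma$ has the required properties.
\end{proof}

The matrix $F$ is of the form $f(A)$ for $f(x)=x$ and, being nonsingular, also for $f(x)=\exp(x)$. The errors are the worst ones allowed by the tolerances, and a particular inner method need not produce them.

Two examples show that neither term of the minimum in Corollary~\ref{cor:rule} can be improved in order.

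\begin{example}[The logarithm is needed]
Let $m=k_0+q$, let $\hat r_{k_0+i-1}=2^{-i}\delta$ for $i=1,\dots,q$, and let $\eps=2^{-q-1}\delta$. Use the tolerances $\eta_{2i+1}=\eta_{2i+2}=c\,\delta\eps/\hat r_i$ for $i\ge k_0$, and arbitrarily small positive tolerances before. We have $\hat\rho_i^2\ge\frac34\hat r_i^2$. For small $\nu$ the problem of Theorem~\ref{thm:lower} thus has $\omega_{2i},\omega_{2i+1}\ge\hat r_i/(3\delta)$, and its gap is at least $cq\eps/24$. A rule of the form $c\,\delta\eps/r$ can therefore guarantee a gap of at most $\eps$ only if $c=O(1/\ln(\delta/\eps))$.
\end{example}

\begin{example}[A bound on $\|\eta\|$ is needed]
Let $m\ge3$. Let $D'$ be a multiple of the Laplacian of a path with $m-1$ vertices, scaled so that its second smallest eigenvalue exceeds $3\delta$. Let $B'$ be the Cholesky factor of $(\sigma+\delta)^2I-2\sigma D'$, with leading left and right singular vectors $x$ and $y$. Then $\sigma_1(B')=\sigma+\delta$, all entries of $y$ equal $(m-1)^{-1/2}$, and $x\to y$ as $\sigma\to\infty$. Fix $\sigma$ so large that $\sigma_2(B')<\sigma-2\delta$. For $b>0$ put
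\[
B=\begin{bmatrix}\sigma&b\,e_1^T\\0&B'\end{bmatrix},\qquad
F=B-3\delta\begin{bmatrix}0\\x\end{bmatrix}\begin{bmatrix}0\\y\end{bmatrix}^T .
\]
Start from $v_1=e_1$, let the inexact products be the exact products with $B$ and $B^T$, and take $\eta_j=\|g_j\|$. Then $\eta_1=\eta_2=0$, the other $\eta_j$ are close to $3\delta/\sqrt{m-1}$, and $\|\eta\|=3\sqrt2\,\delta$.

As $b\to0$ we have $\sigma_1(F)\to\sigma$ and $\sigma_2(F)\to\sigma-2\delta$. Hence (\ref{eq:sep1}) holds with $j_0=2$ for small $b$. Also $\Phi_0=0$, and $\Phi_1\to0$ because $\omega_j\le r_2/\delta\le b/\delta$. Yet $\theta_{2m}\to\sigma+\delta$, and the gap tends to $3\delta$. Thus Theorem~\ref{thm:main} fails if $\delta/32$ in (\ref{eq:cap}) is replaced by $5\delta$, even when the errors are spread evenly over the iterations.
\end{example}

\section{Practical implementation}\label{sec:practical}
Algorithm 1 applies the results to $\|f(A)\|=\sigma_1$. It requires an upper bound for $\sigma_2$, which is used to decide when relaxation may start. No bound on the number of iterations is needed. The only additional work is the eigenpair $(\theta_j,s_j)$ after every product and the update $\rho_j^{-2}=\rho_{j-1}^{-2}+r_j^{-2}$.

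\medskip
\noindent\begin{minipage}{\textwidth}
\hrule\smallskip
\noindent\textbf{Algorithm 1:} Relaxed bidiagonalization for $\|f(A)\|$
\smallskip\hrule\smallskip
\noindent\textbf{Input:} a unit vector $v_1$, a bound $\bar\sigma_2\ge\sigma_2$, and $\delta,\eps$ with $0<\eps\le\delta/12$.
\begin{enumerate}
\item Perform products $j=1,2,\dots$ with $\eta_j=\eps/(6j)$ until $j\ge2$ and
\[
\operatorname{Re}\theta_j\ge\bar\sigma_2+\delta+\eps,\qquad r_j\le\delta/8 .
\]
\item Set $j_0=j$ and $\rho_j=r_j$, and compute $L$ from (\ref{eq:L}).
\item While $\rho_j\ge3\eps$: perform product $j+1$ with $\eta_{j+1}=\delta\eps/(32Lr_j)$, increase $j$, and update $\rho_j$.
\item Set $N=j$, and return $\theta_N$ and $W_Ns_N$.
\end{enumerate}
\hrule
\end{minipage}
\medskip

\begin{proposition}
If the test in step 1 is met, then Algorithm 1 terminates with a residual gap of at most $\eps$. With $z$ an eigenvector of $\BF$ for $\sigma_1$,
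\[
\big|\theta_N-\|f(A)\|\big|\le\eps+81\eps^2/\delta,\qquad\sin\angle(W_Ns_N,z)\le12\eps/\delta .
\]
\end{proposition}

\begin{proof}
Step 3 ends after at most $2n$ products in total, because a breakdown gives $\rho_j=0$. We have $\Gamma_{j_0}\le\Phi_0\le\eps\pi/(6\sqrt6)\le\eps/4$. Let $x=W_{j_0}s_{j_0}$ and $\kappa=x^*\BF x$. By (\ref{eq:true}) and the test,
\[
\kappa\ge\operatorname{Re}\theta_{j_0}-\eps/4\ge\sigma_2+\delta,\qquad
\|(\BF-\kappa I)x\|\le\|(\BF-\theta_{j_0}I)x\|\le7\delta/48 .
\]
The matrix $(\BF-\sigma_1I)(\BF-\sigma_2I)$ is positive semidefinite, which gives Temple's inequality $(\sigma_1-\kappa)(\kappa-\sigma_2)\le\|(\BF-\kappa I)x\|^2$. Hence $\sigma_1-\kappa\le(7/48)^2\delta<\delta/32$. Since $\kappa\le\lambda_1(J_{j_0})\le\sigma_1$, condition (\ref{eq:sep1}) holds.

If $N>j_0$, the squares of the tolerances in step 3 add up to $\delta^2\eps^2/(32L\rho_{N-1})^2\le\delta^2/9216$. In all cases, therefore,
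\[
\|\eta\|^2\le\delta^2/2304+\delta^2/9216<\delta^2/1024 .
\]
By (\ref{eq:L}), $\Phi_1\le\eps/32$, so (\ref{eq:budget}) holds. Theorem~\ref{thm:main} and Corollary~\ref{cor:forward}, with $\rho_N<3\eps$, complete the proof.
\end{proof}

If a small true residual is wanted as well, the process can be continued until $r_j\le\eps$, with the tolerance $\delta/(64q)$ for the $q$th additional product. These products do not enter (\ref{eq:budget}). Condition (\ref{eq:cap}) remains valid, since $1/2304+1/9216+\pi^2/(6\cdot4096)<1/1024$. The true residual norm on exit is then at most $2\eps$.

\section{Final considerations}\label{sec:final}
For a separated leading triplet and tolerances satisfying (\ref{eq:cap}), the worst-case residual gap of the inexact bidiagonalization is of the order of $\Phi_0+\Phi_1$. The upper bound also holds for the other separated triplets. The price of using tolerances inversely proportional to the residual norm is thus the logarithm of the residual reduction, and the number of iterations plays no role in it.

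Like \cite[Theorem 6.2]{GS}, these results take the tolerances to be true bounds on the inner errors, and they do not estimate the number of outer iterations. We report no numerical experiments. The treatment of a cluster of singular values as a whole, and the best values of the constants, remain open.

\appendix
\section{Proof of Lemma \ref{lem:D}}
We use the standard representation of a Jacobi matrix as a scaled Laplacian of a weighted path. The spectral gap is bounded by the usual proof of the discrete Hardy inequality.

For $k_0\le i<m$ put
\[
b_i=\hat r_i/\sqrt2,\qquad \Sigma_i=\sum_{l=k_0}^ib_l^{-2},\qquad c_i=b_i^2/\Delta,\qquad\text{where }\Delta=5\delta .
\]
Let $R_i=\sum_{l=1}^i1/c_l$ and $R_0=0$, where $c_1,\dots,c_{k_0-1}>0$ are chosen so large that
\[
R_{k_0-1}\le\min\{0.01\,\Delta\Sigma_{k_0},\ 1/(2\delta)\}.
\]
For $i\ge k_0$ we then have $R_i-R_{k_0-1}=\Delta\Sigma_i$ and $R_i\le1.01\,\Delta\Sigma_i$. Given a positive vector $z\in\R^m$, define $D$ by
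\[
u^TDu=\sum_{i=1}^{m-1}c_i\Big(\frac{u(i+1)}{z(i+1)}-\frac{u(i)}{z(i)}\Big)^2 .
\]
This matrix is tridiagonal and positive semidefinite, its entries next to the diagonal are negative, and $Dz=0$. For $i<m$ the block $D_i$ depends only on the $c_l$ and on $z(1),\dots,z(i)$. Direct multiplication shows that
\begin{equation}\label{eq:green}
(D_i^{-1})_{l,l'}=z(l)\,z(l')\,\big(R_i-R_{\max\{l,l'\}-1}\big).
\end{equation}
These entries are positive, so $\vartheta_i$ is simple and $\phi_i$ can be taken positive. We may therefore define $z$ recursively by
\[
z(l)=a(l)\quad(l\le k_0),\qquad z(i+1)=\vartheta_i\,z^T\phi_i/b_i\quad(k_0\le i<m),
\]
where $z^T\phi_i$ involves only the first $i$ entries of $z$. Let $Z=\|z\|$ and $y=z/Z$.

\emph{Property (a).} We have $D\phi_i=\vartheta_i\phi_i+D_{i+1,i}\phi_i(i)e_{i+1}$. Multiplication by $z^T$ gives $|D_{i,i+1}|\phi_i(i)z(i+1)=\vartheta_iz^T\phi_i$. Hence $|D_{i,i+1}|\phi_i(i)=b_i$, as required.

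\emph{Property (c).} Let $k_0\le i<m$. By (\ref{eq:green}), $1/\vartheta_i\ge a^TD_i^{-1}a\ge\Delta\Sigma_i$. Also by (\ref{eq:green}),
\[
\phi_i=\vartheta_iD_i^{-1}\phi_i\le\vartheta_iR_i\,(z^T\phi_i)\,z
\]
entrywise, and taking norms gives $1\le\vartheta_iR_i(z^T\phi_i)Z$. Together with $z^T\phi_i\le Z$, these inequalities yield
\begin{equation}\label{eq:z}
\frac1{1.01\,Z\Delta\Sigma_ib_i}\le z(i+1)\le\frac{Z}{\Delta\Sigma_ib_i}.
\end{equation}
For $i>k_0$ we have $b_i^{-2}\Sigma_i^{-2}\le\Sigma_{i-1}^{-1}-\Sigma_i^{-1}$. Hence $\sum_ib_i^{-2}\Sigma_i^{-2}\le2b_{k_0}^2\le\delta^2/4$. The upper bound in (\ref{eq:z}) now gives $Z^2\le1+Z^2/100$, that is, $Z^2\le100/99$. Thus $y(i)\ge0.99\,a(i)$ for $i\le k_0$. Since $\delta\Sigma_ib_i=\sqrt2/\hat\omega_i$, the lower bound in (\ref{eq:z}) gives
\[
y(i+1)\ge\frac{0.99}{5.05\sqrt2}\,\hat\omega_i\ge0.138\,\hat\omega_i .
\]

\emph{Property (b).} First, $\vartheta_{k_0}\le1/(\Delta\Sigma_{k_0})=\hat r_{k_0}^2/(10\delta)\le\delta/40$. Next, delete row and column $k_0$ of $D$. What remains is block diagonal with two positive definite blocks, the first of which is absent if $k_0=1$. By interlacing, it suffices to show that the inverse of each block has norm less than $1/\delta$.

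The first block is $D_{k_0-1}$. By (\ref{eq:green}), its inverse has norm at most $R_{k_0-1}\le1/(2\delta)$. The inverse of the second block has the entries
\[
z(i+1)\,z(l+1)\,\Delta\Sigma_{\min\{i,l\}}\le\frac{Z^2}{\Delta}\,Q_{il},\qquad
Q_{il}=\frac1{b_ib_l\Sigma_{\max\{i,l\}}},\qquad k_0\le i,l<m,
\]
where we used (\ref{eq:z}). Let $h(l)=b_l^{-1}\Sigma_l^{-1/2}$. Since $b_l^{-2}=\Sigma_l-\Sigma_{l-1}$, with $\Sigma_{k_0-1}=0$, comparison with integrals gives
\[
(Qh)(i)=\frac1{b_i}\Big(\frac1{\Sigma_i}\sum_{l\le i}b_l^{-2}\Sigma_l^{-1/2}+\sum_{l>i}b_l^{-2}\Sigma_l^{-3/2}\Big)
\le\frac{4}{b_i\Sigma_i^{1/2}}=4h(i).
\]
The matrix $Q$ is symmetric and entrywise positive, so $\|Q\|\le4$. The inverse of the second block therefore has norm at most $4Z^2/\Delta<1/\delta$. \qed

\end{document}
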